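\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}

\title{Exact Augmented Normalizing Flows:\\ Closing the Augmentation Gap with Constant Depth and Constant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An augmented normalizing flow pads the data with independent Gaussian noise and alternates affine encoding and decoding transforms. We prove that such a flow can represent every smooth positive density on $\R^d$ \emph{exactly}. It needs only 32 noise coordinates and an absolute constant number of steps, whatever the dimension and the density, and its conditioners are infinitely differentiable. The single-sample variational bound then equals the true log likelihood at every point. Both augmentation and composition are necessary: unaugmented smooth affine flows, of all depths together, represent only a meagre set of densities, and a one-step flow (a Gaussian variational autoencoder) is exact only on a finite-dimensional family.
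\end{abstract}

\section{Introduction}

Generative flows have an exact likelihood, but their layers are rigid. Latent variable models are flexible, but they are trained through a lower bound. The augmented normalizing flows (ANFs) of \citet{huang} combine the two. The data $x$ is paired with independent Gaussian noise $e$, and each is transformed in turn by an affine map conditioned on the other. One round is a Gaussian variational autoencoder (VAE; \citealp{vae}). The hope is that further rounds improve the model and the bound together. This raises four questions.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Is the model universal with the Gaussian noise on which it is trained?
\item Can the gap between the bound and the likelihood be closed at finite depth?
\item How must the depth and the noise dimension grow with the dimension and complexity of the data?
\item Does augmentation achieve anything that more depth alone cannot?
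\end{enumerate}

\citet{huang} proved convergence in distribution as the depth tends to infinity, with the noise replaced by a point mass in $\R^d$, and left non-degenerate noise as an open problem. \citet{lee} handled $d$ Gaussian noise coordinates, approximating smooth strongly log-concave targets in Wasserstein distance. Neither result controls the likelihood or the gap.

There are reasons to expect discouraging answers to (ii) and (iii). A zero gap is an identity between functions of $(x,e)$ jointly, while each conditioner sees only $x$ or only $e$. Moreover, the data coordinates interact only through the noise, so a short noise vector is a severe bottleneck.

\paragraph{Our contributions:}
we show that neither the depth nor the noise dimension has to grow at all. There is an absolute constant $N_0$ such that, for every $d$ and every smooth positive density $q$ on $\R^d$, some smooth ANF with $N_0$ steps and 32 Gaussian noise coordinates has marginal exactly $q$ and augmentation gap exactly zero (Theorem~\ref{thm:main}). Nothing is assumed about tails, moments, modes or convexity. We also show that the statement fails without augmentation, even if the depth may depend on $q$, and that it fails with one step, even if the noise dimension may depend on $q$ (Theorem~\ref{thm:necessary}). These results concern what the architecture can represent. The constant $N_0$ is large, and we do not bound the complexity of the conditioners.

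\section{Background}

Throughout, \emph{smooth} means $C^\infty$. We write $\gamma_n$ for the standard normal density on $\R^n$, and $\gP_d$ for the set of smooth, everywhere positive probability densities on $\R^d$.

\paragraph{1. Augmented flows}
For $x\in\R^d$ and $e\in\R^k$, the encoding and decoding transforms are the affine couplings \citep{realnvp}
\[
g^{\rm enc}(x,e)=\big(x,\ s^{\rm enc}(x)\odot e+m^{\rm enc}(x)\big),\qquad
g^{\rm dec}(x,e)=\big(s^{\rm dec}(e)\odot x+m^{\rm dec}(e),\ e\big).
\]
The functions $s>0$ and $m$ are the \emph{conditioners}. An ANF with $N$ steps is a composition
\[
G=g_N^{\rm dec}\circ g_N^{\rm enc}\circ\dots\circ g_1^{\rm dec}\circ g_1^{\rm enc}.
\]
It is \emph{smooth} if all its conditioners are. There are no permutations or linear mixing layers.

\paragraph{2. The augmentation gap}
The model density is $p_G(x,e)=\gamma_{d+k}(G(x,e))\,|\det DG(x,e)|$, with marginal $p_G(x)$. Training maximizes
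\[
\mathbb{E}_{e\sim\gamma_k}\Big[\log\frac{p_G(x,e)}{\gamma_k(e)}\Big]
=\log p_G(x)-D_{\rm KL}\big(\gamma_k\,\|\,p_G(\cdot\mid x)\big).
\]
The divergence is the \emph{augmentation gap}. We call $G$ \emph{exact} for $q$ if it pushes $q\otimes\gamma_k$ forward to $\gamma_{d+k}$. For smooth $G$ and $q\in\gP_d$, this means that
\begin{equation}\label{eq:exact}
\log p_G(x,e)-\log\gamma_k(e)=\log q(x)\qquad\text{for all }x\text{ and }e.
\end{equation}
An exact flow has the right marginal and no gap, and its importance sampling estimate of the likelihood has zero variance.

\section{Transport by Translations}

A decoder that sees only a few noise coordinates can still translate $x$ by any vector it likes. We therefore look for a transport made of translations. Any two densities $q,p\in\gP_d$ can be written as locally finite sums
\[
q=r+\sum_j f_j,\qquad p=r+\sum_j f_j(\cdot-a_j),
\]
with $r>0$ smooth and each $f_j\ge0$ smooth and compactly supported (Proposition~\ref{prop:cut}).

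The noise decides which piece a data point belongs to. If $e\sim\gamma_2$, then $U=1-\exp(-|e|^2/2)$ is uniform on $[0,1)$. As in slice sampling \citep{neal}, the point $(x,q(x)U)$ is then uniform under the graph of $q$. We stack the pieces $f_j$ in this region, separated by thin layers taken from $r$. Five shears move the $j$th piece by $a_j$, and the thin layers leave room to join these motions smoothly. The result is a volume-preserving diffeomorphism from the region under $q$ to the region under $p$. It is given by infinitely many formulas, one for each piece, but every formula is short.

\section{Noise as Working Memory}

To merge these formulas into one flow, we use the remaining noise coordinates as registers.

Suppose first that the registers start near zero. Then a bounded number of steps can write down an approximate address of the current point, run the formula that the address selects, and erase the address. The address is noisy, but the outcome is exact because neighboring formulas agree where they overlap.

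Gaussian registers, however, can be arbitrarily large. We take two banks of registers. At every point, at least one bank becomes small when divided by a function of the other, and that division is an affine coupling. A commutator identity joins the two cases smoothly (Proposition~\ref{prop:global}). Every register returns to its initial value, so the computation does not disturb the law of the noise.

\section{Exact Universality}

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ with the following property. For all $d\ge1$, $k\ge32$ and $q,p\in\gP_d$, some smooth ANF with $N_0$ steps pushes $q\otimes\gamma_k$ forward to $p\otimes\gamma_k$. In particular, taking $p=\gamma_d$, every $q\in\gP_d$ has a smooth ANF with $N_0$ steps and $32$ noise coordinates that satisfies \eqref{eq:exact}.
\end{theorem}

Neither of the two model classes that ANFs combine has this property. An \emph{unaugmented affine flow} is a finite composition of maps $x_i\leftarrow s(x_{-i})x_i+m(x_{-i})$ of $\R^d$, where $x_{-i}$ denotes the other coordinates, $s$ and $m$ are smooth, and $s$ never vanishes. This class contains smooth affine couplings with arbitrary masks, smooth affine autoregressive layers and invertible linear maps. We give $\gP_d$ the topology induced by $q\mapsto(\log q,q)\in C^\infty(\R^d)\times L^1(\R^d)$. The image is closed, so $\gP_d$ is a Baire space.

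\begin{theorem}\label{thm:necessary}
Let $d\ge1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The densities that some unaugmented affine flow pushes forward to $\gamma_d$ form a meagre subset of $\gP_d$.
\item If a smooth one-step ANF with $k$ noise coordinates is exact for $q\in\gP_d$, then
\[
q=\exp(C)\prod_{j=1}^kA_j^{-1/2}\exp\big(B_j^2/(4A_j)\big)
\]
for polynomials $A_j>0$, $B_j$ and $C$ of degree at most two.
\end{enumerate}
\end{theorem}

Because the conditioners in Theorem~\ref{thm:main} are smooth, neural networks can replace them without the flow degenerating as the error vanishes.

\begin{corollary}\label{cor:nets}
For every $q\in\gP_d$ there are ANFs $G_n$ with $N_0$ steps and $32$ noise coordinates, in which every $\log s$ and every $m$ is a one-hidden-layer $\tanh$ network, such that $p_{G_n}\to q\otimes\gamma_{32}$ in total variation. On each fixed compact set of inputs, the error in \eqref{eq:exact} tends to zero uniformly, and the singular values of the Jacobians of $G_n$ and of its layers stay bounded away from $0$ and $\infty$.
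\end{corollary}

The proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}

The closest results are those of \citet{huang} and \citet{lee} described above. For their class of targets, \citet{lee} also give an explicit condition number, which we do not. \citet{vflow} introduced augmentation independently and showed that its optimal bound is no worse than the optimal unaugmented likelihood. Theorems~\ref{thm:main} and~\ref{thm:necessary}(a) give a strict separation for exact representation.

Unaugmented affine flows are known to be universal approximators, in $L^p$ \citep{teshima} and, with three ill-conditioned layers, in Wasserstein distance \citep{koehler}. \citet{draxler} use a growing number of bi-Lipschitz layers and measure convergence by the loss that one more layer could remove. They also show that volume-preserving flows are not universal in KL divergence. For Gaussian VAEs, \citet{dai} recover a full-dimensional density and its posterior in the limit of vanishing decoder variance, with at least $d$ latent coordinates.

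Exact results are rarer. \citet{koehler} factor linear maps of positive determinant into a constant number of couplings. Side-preserving, orientation-preserving diffeomorphisms of the square factor into general, non-affine coordinate updates, whose number depends on the map \citep{spline}. In Theorem~\ref{thm:main} the updates are affine, and their number depends on nothing.

\section{Conclusion}

A Gaussian encoder and decoder with a 32-dimensional code, composed a fixed number of times, can model any smooth positive density in any dimension with no variational gap. For exact representation, augmentation and composition together do what neither does alone. Once these two constants are reached, any remaining gap is due to the conditioners or to training.

\begin{thebibliography}{99}\small
\bibitem[Anders\'en and Lempert(1992)]{al} E.~Anders\'en and L.~Lempert. On the group of holomorphic automorphisms of $\mathbb{C}^n$. \emph{Invent. Math.}, 110, 1992.
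\bibitem[arXiv:2612.24616(2026)]{spline} Diffeomorphic neural maps with rational quadratic spline couplings. arXiv:2612.24616, 2026.
\bibitem[Ben-Or and Cleve(1992)]{boc} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 21, 1992.
\bibitem[Bennett(1973)]{bennett} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.}, 17, 1973.
\bibitem[Block and Weinberger(1992)]{bw} J.~Block and S.~Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. \emph{J. Amer. Math. Soc.}, 5, 1992.
\bibitem[Buhrman et~al.(2014)]{catalytic} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff and F.~Speelman. Computing with a full memory: catalytic space. \emph{STOC}, 2014.
\bibitem[Chen et~al.(2020)]{vflow} J.~Chen, C.~Lu, B.~Chenli, J.~Zhu and T.~Tian. VFlow: More expressive generative flows with variational data augmentation. \emph{ICML}, 2020.
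\bibitem[Dai and Wipf(2019)]{dai} B.~Dai and D.~Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019.
\bibitem[Dinh et~al.(2017)]{realnvp} L.~Dinh, J.~Sohl-Dickstein and S.~Bengio. Density estimation using Real NVP. \emph{ICLR}, 2017.
\bibitem[Draxler et~al.(2024)]{draxler} F.~Draxler, S.~Wahl, C.~Schn\"orr and U.~K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. \emph{ICML}, 2024.
\bibitem[Gelman and Meng(1991)]{gm} A.~Gelman and X.-L. Meng. A note on bivariate distributions that are conditionally normal. \emph{Amer. Statist.}, 45, 1991.
\bibitem[Hornik et~al.(1990)]{hsw} K.~Hornik, M.~Stinchcombe and H.~White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. \emph{Neural Networks}, 3, 1990.
\bibitem[Huang et~al.(2020)]{huang} C.-W. Huang, L.~Dinh and A.~Courville. Augmented normalizing flows: Bridging the gap between generative flows and latent variable models. arXiv:2002.07101, 2020.
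\bibitem[Kingma and Welling(2014)]{vae} D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.
\bibitem[Koehler et~al.(2021)]{koehler} F.~Koehler, V.~Mehta and A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. \emph{ICML}, 2021.
\bibitem[Lee et~al.(2021)]{lee} H.~Lee, C.~Pabbaraju, A.~Sevekari and A.~Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951, 2021.
\bibitem[Meisters(1971)]{meisters} G.~H. Meisters. Translation-invariant linear forms and a formula for the Dirac measure. \emph{J. Funct. Anal.}, 8, 1971.
\bibitem[Neal(2003)]{neal} R.~M. Neal. Slice sampling. \emph{Ann. Statist.}, 31, 2003.
\bibitem[Smith(1989)]{smith} M.~K. Smith. Stably tame automorphisms. \emph{J. Pure Appl. Algebra}, 58, 1989.
\bibitem[Teshima et~al.(2020)]{teshima} T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda and M.~Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. \emph{NeurIPS}, 2020.
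\end{thebibliography}

\appendix

\section{Extended related work and future directions}

\paragraph{Borrowed ideas.}
Commutators with an extra variable of unknown value are used by \citet{smith} for polynomial automorphisms and by \citet{boc} for algebraic formulas. They underlie catalytic computation \citep{catalytic}. We erase addresses by the method of \citet{bennett}. Lemma~\ref{lem:cob} is a version, with control of supports and signs, of a theorem of \citet{meisters}. Lemma~\ref{lem:ponzi} is a smooth analogue of the Ponzi schemes of \citet{bw}. The proof of Theorem~\ref{thm:necessary}(a) is a dimension count in the spirit of \citet{al}. Part (b) adapts the classical description of densities with normal conditionals \citep{gm}.

\paragraph{Open questions.}
We have not optimized $32$ or $N_0$, and we do not know whether one or two noise coordinates suffice. Our construction stores a great deal of information in the fine scales of the noise, so its conditioners can have very large derivatives. It would be useful to know how these derivatives trade off against depth and noise dimension. Finally, Corollary~\ref{cor:nets} does not assert convergence in KL divergence, which would require control of the conditioners in the tails.

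\section{Proofs}\label{app:proofs}

We write $\tau_af=f(\cdot-a)$. A length is \emph{bounded} if it is at most a constant independent of $d$ and of all the functions involved. Fix a smooth $\sigma:\R\to[0,1]$ with $\sigma=0$ on $(-\infty,-1]$ and $\sigma=1$ on $[1,\infty)$.

\subsection{Cutting one density into translates of another}

We start with signed pieces.

\begin{lemma}\label{lem:cob}
Let $\Omega$ be $\R^d$ or the complement of a closed ball. Every $h\in C_c^\infty(\Omega)$ with $\int h=0$ is a finite sum $\sum_i(\tau_{a_i}g_i-g_i)$ with $0\le g_i\in C_c^\infty(\Omega)$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the span of the functions $\tau_ag-g$ with $g,\tau_ag\in C_c^\infty(\Omega)$. Choose $\xi\in\R^d$ and $c>0$ with $\mathrm{dist}(\nu\cdot\xi,\Z)\ge c|\nu|^{-d-1}$ for all nonzero $\nu\in\Z^d$; almost every $\xi$ admits such a $c$. Choose $\omega\in C_c^\infty$ with $\sum_{\nu\in\Z^d}\tau_\nu\omega=1$, placed so far out that $\omega,\tau_\xi\omega\in C_c^\infty(\Omega)$.

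For $f\in C_c^\infty(\Omega)$, let $\bar f=\sum_\nu\tau_\nu f$ be its periodization. Then
\[
\omega\bar f-f=\sum_\nu\big[\tau_\nu(f\,\tau_{-\nu}\omega)-f\,\tau_{-\nu}\omega\big]\in\mathcal C,
\]
since the sum is finite. Hence two functions in $C_c^\infty(\Omega)$ with the same periodization differ by an element of $\mathcal C$.

The function $\bar h$ has mean zero. Dividing its nonzero Fourier modes by $\exp(-2\pi i\nu\cdot\xi)-1$ gives a smooth real periodic $F$ with $\tau_\xi F-F=\bar h$. The function $\tau_\xi(\omega F)-\omega F\in\mathcal C$ has periodization $\bar h$, so $h\in\mathcal C$.

Finally, write each $g$ as a difference $g^+-g^-$ of nonnegative functions in $C_c^\infty(\Omega\cap(\Omega-a))$. We have $-(\tau_ag^--g^-)=\tau_{-a}g'-g'$ with $g'=\tau_ag^-\ge0$.
\end{proof}

\begin{proposition}\label{prop:cut}
For $q,p\in\gP_d$ there are a smooth $r>0$, functions $0\le f_j\in C_c^\infty(\R^d)$ and vectors $a_j$, $j\ge1$, such that $q=r+\sum_jf_j$ and $p=r+\sum_j\tau_{a_j}f_j$, both sums being locally finite.
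\end{proposition}
\begin{proof}
Let $r_0=qp/(q+p)$. Then $q-r_0$ and $p-r_0$ are positive and have the same integral $\mu$. Take a radially nonincreasing $\kappa\in C_c^\infty$ equal to $1$ on the unit ball. By continuity there are $R_n\uparrow\infty$ with $\int(q-r_0)\kappa(\cdot/R_n)=(1-2^{-n})\mu$. Taking successive differences, and doing the same for $p$, we get
\[
q-r_0=\sum_{n\ge1}u_n,\qquad p-r_0=\sum_{n\ge1}v_n,\qquad \int u_n=\int v_n,\qquad 0\le u_n,v_n\in C_c^\infty(\Omega_n).
\]
Here $\Omega_1=\R^d$, and the other $\Omega_n$ are complements of closed balls about $0$ whose radii tend to infinity.

Write $w\leadsto w'$ if $w'=\sum_i\tau_{a_i}(\phi_iw)$ for some vectors $a_i$ and some finite smooth partition of unity $(\phi_i)$ on $\R^d$. This relation is transitive: following $(\phi_i,a_i)$ by $(\phi'_l,a'_l)$ amounts to using $(\phi_i\,\tau_{-a_i}\phi'_l,\ a_i+a'_l)$.

Fix $n$, and write $v_n-u_n=\sum_{i\ge1}(\tau_{a_i}g_i-g_i)$ by Lemma~\ref{lem:cob}. Choose $k_n\in C_c^\infty(\Omega_n)$ with $0\le k_n\le2^{-n-1}r_0$ and $k_n>0$ on $\bigcup_i\supp g_i$. Choose an integer $J\ge1$ with $\sum_ig_i\le Jk_n$. For $s\in[0,1]$ put
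\[
w_s=(1-s)u_n+sv_n+k_n.
\]
The functions $\phi_i=g_i/(Jw_s)$, extended by zero, are smooth and sum to at most one. Complete them to a partition of unity with a function $\phi_0$, and set $a_0=0$. This gives $w_s\leadsto w_s+(v_n-u_n)/J$. After $J$ steps, $u_n+k_n\leadsto v_n+k_n$.

Thus $u_n+k_n$ is a finite sum of nonnegative test functions whose translates sum to $v_n+k_n$. These functions and their translates are supported in $\Omega_n$, which gives local finiteness. List them over all $n$ as $(f_j)$, and let $r=r_0-\sum_nk_n\ge r_0/2$.
\end{proof}

\subsection{From local formulas to one flow}

Consider states $(x,u)\in\R^d\times\R^n$, and call the coordinates $u_i$ \emph{registers}. A \emph{word} is a finite composition of the following \emph{moves}, where $s>0$ and $m$ are smooth:
\[
\text{(E)}\ \ u_i\leftarrow s(x)u_i+m(x),\qquad
\text{(D)}\ \ x\leftarrow x+m(u),\qquad
\text{(R)}\ \ u_i\leftarrow s(u_{-i})u_i+m(u_{-i}).
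\]
The inverse of a move is a move. Moves (E) and (R) \emph{write} to $u_i$. In a \emph{parametrized word} $W_t$, the conditioners of the moves (D) and (R) may also depend smoothly on $t\in\R$. Those of the moves (E) may not. Hence we may substitute for $t$ any smooth function of registers to which $W_t$ does not write, and still have a word.

\begin{lemma}\label{lem:anf}
A word of length $L$ is a smooth ANF with $7L$ steps and $n$ noise coordinates.
\end{lemma}
\begin{proof}
Moves (E) and (D) are single couplings. The three couplings $x_1\leftarrow x_1+u_i$, $u_i\leftarrow u_i-x_1$, $x_1\leftarrow x_1+u_i$ send $(x_1,u_i)$ to $(u_i,-x_1)$. To perform (R), apply them, apply the decoder $x_1\leftarrow s(u_{-i})x_1+m(u_{-i})$, and undo them. Pad with identity couplings.
\end{proof}

We use three elementary devices.
\begin{description}[itemsep=2pt]
\item[Products.] Let $\beta=\beta(x)$, let $w$ be a spare register, and let $\alpha$ be a smooth function of $t$ and of registers other than $u_i$ and $w$. The moves
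\[
w\leftarrow w+\beta,\qquad u_i\leftarrow u_i+\alpha w,\qquad w\leftarrow w-\beta,\qquad u_i\leftarrow u_i-\alpha w
\]
add $\alpha\beta$ to $u_i$ and restore $w$, whatever its value. Multiplying by $\exp(\pm\alpha w)$ in the second and fourth moves instead multiplies $u_i$ by $\exp(\alpha\beta)$.
\item[Packing.] Given countably many compact sets $X_i\subset\R^d$, choose offsets $o_i$ making the sets $X_i+o_i$ disjoint and locally finite. For any smooth functions $F_i$ there is then a single smooth $F$ with $F(x+o_i)=F_i(x)$ for all $i$ and $x\in X_i$.
\item[Coloring.] Every open cover of $\R^n$ has a subordinate, locally finite, smooth partition of unity with compact supports, colored with $n+1$ colors so that supports of the same color are disjoint. To see this, take a sufficiently fine triangulation and the open vertex stars of its barycentric subdivision. Color each barycenter by the dimension of its simplex.
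\end{description}

The next lemma lets two registers choose among infinitely many words.

\begin{lemma}\label{lem:select}
Let $W_{i,t}$ be countably many parametrized words of length at most $L$ on $\R^d\times\R^n$, and let $K_i\subset\R^d\times\R^n$ be compact. Let $B_i\subset\R^2$ be disjoint compact sets forming a locally finite family. With two more registers $c\in\R^2$, there is a parametrized word that does not write to $c$ and agrees with $W_{i,t}$ on $K_i$ whenever $c\in B_i$ and $t\in[0,1]$. Its length is bounded in terms of $L$ and $n$.
\end{lemma}
\begin{proof}
There are $2n+1$ choices for the type and target of a move. By inserting identity moves, we may assume that all the words run $L$ times through this list in the same order. Choose smooth cutoffs $\beta_i$ equal to $1$ on $B_i$, with disjoint, locally finite supports.

At a position of type (D) or (R), use the conditioners $m=\sum_i\beta_i(c)m_i$ and $\log s=\sum_i\beta_i(c)\log s_i$. At a position of type (E), the values of $x$ reached by $W_{i,t}$ from $K_i$, for $t\in[0,1]$, lie in a compact set $X_i$. Pack the conditioners $(\log s_i,m_i)$ into one pair. Then translate $x$ by $\sum_i\beta_i(c)o_i$, apply the packed move, and translate back.
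\end{proof}

Small registers can also record any continuous function of the state, to any prescribed accuracy.

\begin{lemma}\label{lem:address}
Let $\alpha:\R^d\times\R^n\to\R^2$ be continuous, and let $\gN$ be an open neighborhood of its graph. There is a word $P$, of length bounded in terms of $n$, that restores $x$ and writes only to a bank of four new registers $(w_0,w_1,c_1,c_2)$, with the following property. If the bank starts in $[-1,1]^4$, then afterwards $(x,u,c)\in\gN$.
\end{lemma}
\begin{proof}
Choose a continuous $\eta>0$ such that $|c-\alpha(x,u)|_\infty\le2\eta(x,u)$ implies $(x,u,c)\in\gN$. First add $|x|^2$ to $w_0$. From now on $|x|^2\le w_0+1$.

By compactness and uniform continuity, every point of $\R^{n+1}$ has a bounded neighborhood $D$, a constant $\eta_D>0$ and a smooth function $\alpha_D(x)$ such that
\[
\eta_D\le\eta(x,u)\quad\text{and}\quad|\alpha_D(x)-\alpha(x,u)|_\infty\le\eta(x,u)
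\qquad\text{if }(u,w_0)\in D\text{ and }|x|^2\le w_0+1.
\]
Take a colored partition of unity $\chi_i(u,w_0)$ subordinate to this cover, with associated $\eta_i$ and $\alpha_i$. It suffices to perform
\[
c\leftarrow\Big(\sum_i\chi_i\eta_i\Big)c+\sum_i\chi_i\,\alpha_i(x).
\]
The scaling consists of two moves (R). On $\supp\chi_i$ the point $x$ is confined to a compact set. By packing, the part of the last sum belonging to one color therefore equals $\chi(u,w_0)F(x+o(u,w_0))$ for some smooth $\chi$, $F$ and $o$. We add it to $c$ by translating $x$, performing two products with the spare register $w_1$, and translating back. There are $n+2$ colors.
\end{proof}

To remove the assumption that registers are small, we write the constant $1$ as a sum of two increments of bounded functions. On $\R^2$, define $\theta_1(v)=\sigma(v_2^2-v_1^2)$, $\theta_2=1-\theta_1$, and the flows
\[
\varphi_1^s(v)=\Big(v_1+3s\sqrt{1+v_2^2},\ v_2\Big),\qquad
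\varphi_2^s(v)=\Big(v_1,\ v_2+3s\sqrt{1+v_1^2}\Big).
\]
Write $\varphi_i=\varphi_i^1$. If $s$ is a smooth function of other registers, then $\varphi_i^s$ is a move (R).

\begin{lemma}\label{lem:ponzi}
There are smooth $\psi_1,\psi_2:\R^2\to[0,1]$ such that $\psi_i\circ\varphi_i-\psi_i=\theta_i$, and $\psi_i=0$ wherever $\theta_i\ne0$.
\end{lemma}
\begin{proof}
If $\theta_1(v)\ne0$ then $|v_1|<\sqrt{1+v_2^2}$, and symmetrically for $\theta_2$. So each orbit of $\varphi_i$ meets $\{\theta_i\ne0\}$ at most once. The locally finite sum $\psi_i=\sum_{n\ge1}\theta_i\circ\varphi_i^{-n}$ has the stated properties.
\end{proof}

We can now pass from local formulas with small registers to a global formula with arbitrary registers. Let $\gZ=\R^d\times\R^4$.

\begin{proposition}\label{prop:global}
Let $(T_t)_{t\in[0,1]}$ be a smooth family of diffeomorphisms of $\gZ$ with $T_0=\id$. Let $\Pi:\gZ\to\R^2$ be continuous and proper. Suppose that for each fiber $F$ of $\Pi$ there is a parametrized word $W_t$ on $\gZ\times\R^5$, of length at most $L$, such that
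\begin{equation}\label{eq:local}
W_t(z,w)=(T_tz,w)\quad\text{for all }t\in[0,1]
\end{equation}
on some neighborhood of $F\times\{0\}$. Then $T_1\times\id$ is a word on all of $\gZ\times\R^{28}$, of length bounded in terms of $L$ alone.
\end{proposition}
\begin{proof}
\emph{Step 1: computing $T_t$ from an address.}
Since $\Pi$ is proper, $\R^2$ is covered by open balls $D$ such that one word satisfies \eqref{eq:local} for all $z$ in the compact set $\Pi^{-1}(\overline D)$ and all small $w$. After conjugating by a constant scaling of $w$, it does so for all $w\in[-1,1]^5$. Take a subordinate partition of unity $(\chi_i)$ with three colors, with supports $B_i\subset D_i$ and associated words $W_{i,t}$.

Call $c\in\R^2$ an \emph{address} of $z$ if $\Pi(z)\in D_i$ for every $i$ with $c\in B_i$. By local finiteness, the set of such pairs $(z,c)$ is open. It contains the graph of $\Pi$.

For each color $\nu\in\{1,2,3\}$, Lemma~\ref{lem:select} merges the words of that color into one word $W^\nu_t$, using $K_i=\Pi^{-1}(\overline{D_i})\times[-1,1]^5$. Let $t_\nu$ be $t$ times the sum of $\chi_i(c)$ over all colors up to $\nu$, so that $t_0=0$ and $t_3=t$. Put
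\[
\Gamma_t[c]=W^3_{t_3}(W^3_{t_2})^{-1}\circ W^2_{t_2}(W^2_{t_1})^{-1}\circ W^1_{t_1}(W^1_{t_0})^{-1}.
\]
Let $c$ be an address of $z$ and let $w\in[-1,1]^5$. We claim that the $\nu$th factor sends $(T_{t_{\nu-1}}z,w)$ to $(T_{t_\nu}z,w)$. If $t_\nu=t_{\nu-1}$, the factor is the identity. Otherwise $c\in B_i$ for some $i$ of color $\nu$, so $W^\nu_s(z,w)=(T_sz,w)$ for every $s\in[0,1]$, and the claim follows. Hence $\Gamma_t[c](z,w)=(T_tz,w)$.

\emph{Step 2: writing and erasing the address.}
Lemma~\ref{lem:address} gives a word $P$ that writes an address $c$ of $z$ into a first bank. Apply the lemma again to $(z',t)\mapsto\Pi(T_t^{-1}z')$, treating $t$ as a register that is only read, and extending $T_t$ constantly outside $[0,1]$. This gives a parametrized word $P'_t$ that, in the state $z'$, writes an address $c'$ of $T_t^{-1}z'$ into a second bank. Now apply, in this order,
\[
P,\quad\Gamma_t[c],\quad P'_t,\quad\Gamma_t[c']^{-1},\quad P^{-1},\quad\Gamma_t[c'],\quad(P'_t)^{-1}.
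\]
The state is $z$ when $P^{-1}$ is applied and $T_tz$ when $(P'_t)^{-1}$ is applied, so both banks are restored. We have obtained a parametrized word $\widehat W_t$ with $5+4+4=13$ extra registers such that
\[
\widehat W_t(z,w)=(T_tz,w)\qquad\text{for all }z\in\gZ,\ t\in[0,1],\ w\in[-1,1]^{13}.
\]

\emph{Step 3: arbitrary register values.}
Take $28$ registers $w,w'\in\R^{13}$ and $v\in\R^2$. Let $\psi:\R^2\to[0,1]$ be smooth, and let $\varphi$ be $\varphi_1$ or $\varphi_2$. We claim that
\begin{equation}\label{eq:comm}
(z,v,w,w')\longmapsto\big(T_{\psi(\varphi v)}T_{\psi(v)}^{-1}z,\ v,\ w,\ w'\big)
\end{equation}
is a word on the whole space, of length bounded in terms of $L$.

Let $A$ be the word that divides $w$ by $\sqrt{1+|w'|^2}$, applies $\widehat W_{\psi(v)}$ to $(z,w)$, and undoes the division. On the set $S=\{|w|^2\le1+|w'|^2\}$ it acts by $z\leftarrow T_{\psi(v)}z$. It therefore maps $S$ onto $S$. Being a bijection, it also preserves the complement of $S$.

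The function $s=\sigma(|w'|^2-|w|^2)$ vanishes outside $S$. Consequently, at every point,
\[
A\circ\varphi^s\circ A^{-1}:\quad(z,v)\longmapsto\big(T_{\psi(\varphi^sv)}T_{\psi(v)}^{-1}z,\ \varphi^sv\big),
\]
with $w$ and $w'$ unchanged. Indeed, this is a direct computation on $S$, and both sides are the identity outside $S$. Exchanging the roles of $w$ and $w'$ gives the same formula with $1-s$ in place of $s$. Composing the two words and then applying $\varphi^{-1}$ gives \eqref{eq:comm}.

By Lemma~\ref{lem:ponzi}, the choice $(\psi,\varphi)=(\psi_1,\varphi_1)$ turns \eqref{eq:comm} into $z\leftarrow T_{\theta_1(v)}z$. The choice $(1-\psi_2,\varphi_2)$ turns it into $z\leftarrow T_{\theta_1(v)}T_1^{-1}z$. In each case, check separately the points where $\theta_i(v)=0$ and those where $\theta_i(v)\ne0$. The first word followed by the inverse of the second is $T_1\times\id$.
\end{proof}

\subsection{The transport map}

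Fix $q,p\in\gP_d$, take $r,f_j,a_j$ from Proposition~\ref{prop:cut}, and set
\[
f'_j=\tau_{a_j}f_j,\qquad q_t=(1-t)q+tp.
\]
Write $z=(x,e,y)\in\gZ$ with $e,y\in\R^2$, and let $E=|e|^2/2$ and $U=1-\exp(-E)$. We will use the function
\[
O_c(s)=\frac{1-\exp(-cs)}{c},\qquad O_0(s)=s.
\]
It is smooth in $(c,s)$, and its inverse $O_c^{-1}(w)$ is smooth on $\{cw<1\}$. The map $e\mapsto e^\flat=e\sqrt{O_E(1)}$ is a diffeomorphism from $\R^2$ onto an open disc, and $|e^\flat|^2/2=U$.

\paragraph{Moving one piece.}
On $\R^d\times\R$, define the volume-preserving shears
\[
S_f(x,V)=(x,V+f(x)),\qquad H_b(x,V)=(x+b(V)a_j,V).
\]
Let $X_j=\supp f'_j+[-1,1]a_j$, a compact set containing the supports of $f_j$ and $f'_j$. Let $\rho_j=2^{-j-1}r$, and choose $\epsilon_j>0$ with $\epsilon_j<\rho_j$ on $X_j$. Take smooth $b_\pm:\R\to[0,1]$ such that $b_-$ rises from $0$ to $1$ on $[-\epsilon_j,0]$, $b_+$ rises from $0$ to $1$ on $[0,\epsilon_j]$, and both are constant on either side of these intervals. Put
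\[
K_{j,t}=H_{b_+-b_-}\circ S_{tf'_j}\circ H_{-b_+}\circ S_{-tf'_j}\circ H_{b_-}.
\]
For $t\in[0,1]$ this map has three properties.
\begin{itemize}[itemsep=0pt]
\item It is the identity where $V\le-\epsilon_j$, since no $H$ moves the point.
\item It is the identity where $x\notin X_j$, since no $S$ moves the point.
\item It equals $S_{t(f'_j-f_j)}$ where $V\ge f_j(x)+\epsilon_j$. There the point passes through $(x+a_j,V)$, $(x+a_j,V-tf_j(x))$ and $(x,V-tf_j(x))$, is raised by $tf'_j(x)$, and is fixed by the last shear.
\end{itemize}

\paragraph{Stacking the pieces.}
For $j\ge0$ let
\[
A_j=(1-2^{-j})r+\sum_{i\le j}f_i,\qquad \Delta_j=\sum_{i\le j}(f'_i-f_i).
\]
Then $A_0=0$ and $A_j-A_{j-1}=2\rho_j+f_j$. The sequence $A_j$ increases strictly to $q$, and $A_j+t\Delta_j$ increases strictly to $q_t$. Call $\{A_{j-1}\le V\le A_j\}$ the $j$th \emph{slab}, and define
\[
M_{j,t}=S_{A_{j-1}+\rho_j+t\Delta_{j-1}}\circ K_{j,t}\circ S_{-A_{j-1}-\rho_j}.
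\]
By the three properties, $M_{j,t}=S_{t\Delta_{j-1}}$ on a neighborhood of $\{V\le A_{j-1}\}$, and $M_{j,t}=S_{t\Delta_j}$ on a neighborhood of $\{V\ge A_j\}$. These neighborhoods do not depend on $t$. Being a bijection, $M_{j,t}$ maps the $j$th slab onto $\{A_{j-1}+t\Delta_{j-1}\le V\le A_j+t\Delta_j\}$. Consecutive maps agree near the common boundary of their slabs. Together they define a smooth family of volume-preserving diffeomorphisms
\[
M_t:\{0\le V<q(x)\}\longrightarrow\{0\le V<q_t(x)\}.
\]
We have $M_0=\id$, $M_t=\id$ near $V=0$, and $M_t=M_{j,t}$ near the closed $j$th slab.

\paragraph{Returning to the unit interval.}
We would like to divide $V$ by $q_t(x)$, but no move may depend on both $t$ and $x$. We divide by an approximation built from products, and then correct the error exactly.

Let $h=\log(p/q)$ and $\Lambda(t,s)=\log(1-t+t\exp s)-ts$, so that $\log q_t=\log q+th+\Lambda(t,h)$. Take a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\sum_{n\in\Z}\zeta(\cdot-n)=1$, and define
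\begin{equation}\label{eq:qtilde}
\log\tilde q_t=\log q+th+\sum_{n\in\Z}\zeta(100h-n)\,\Lambda(t,n/100),\qquad g_t=1-q_t/\tilde q_t.
\end{equation}
Since $|\partial_s\Lambda|\le1$, we have $|g_t|\le\exp(0.01)-1<0.02$. Since $\Lambda$ vanishes at $t=0$ and $t=1$, we have $\tilde q_0=q$, $\tilde q_1=p$ and $g_0=g_1=0$.

For $i=1,2$, define diffeomorphisms of $\{(x,U,y)\}=\R^d\times\R\times\R^2$ by
\[
Y_i:\ y\leftarrow\varphi_i^{\sigma(10U-5)}(y),\qquad
Q_i:\ U\leftarrow U+g_t(x)\psi_i(y),\qquad
J_i=Y_i^{-1}Q_iY_iQ_i^{-1}.
\]
Let $I_t=J_2J_1$. During this composition $U$ changes by less than $0.08$. If initially $U\le1/4$, each $Y_i$ acts trivially, so $I_t$ is the identity. If initially $U\ge3/4$, each $Y_i$ acts as $\varphi_i$. By Lemma~\ref{lem:ponzi}, $J_i$ then adds $g_t\theta_i(y)$ to $U$ and restores $y$, so $I_t$ adds $g_t$ to $U$. It follows that $I_t$ maps $\{0\le U<1-g_t\}$ onto $\{0\le U<1\}$. Also $I_0=I_1=\id$.

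\paragraph{The family $T_t$.}
The composition
\begin{equation}\label{eq:Psi}
\Psi_t=I_t\circ(V\mapsto V/\tilde q_t)\circ M_t\circ(U\mapsto qU)
\end{equation}
is a diffeomorphism of $\R^d\times[0,1)\times\R^2$. On a neighborhood of $\{U=0\}$ independent of $t$, it only multiplies $U$ by $\lambda_t(x)=q(x)/\tilde q_t(x)$.

Let $T_t:\gZ\to\gZ$ act by $\Psi_t$ on $(x,U,y)$ and preserve the direction of $e$. Near $\{e=0\}$ it is $e^\flat\leftarrow\sqrt{\lambda_t}\,e^\flat$. So $T_t$ is a smooth family of diffeomorphisms, and $T_0=\id$.

\begin{proposition}\label{prop:T}
The map $T_1$ pushes $q\otimes\gamma_4$ forward to $p\otimes\gamma_4$. The family $(T_t)$ satisfies the hypotheses of Proposition~\ref{prop:global} with an absolute constant $L$.
\end{proposition}
\begin{proof}
Under $q\otimes\gamma_4$, the point $(x,q(x)U)$ is uniform on $\{0\le V<q\}$, independently of $y$ and of the direction of $e$. The map $M_1$ carries it to a uniform point of $\{0\le V<p\}$. Since $\tilde q_1=p$ and $I_1=\id$, the first claim follows.

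Define a continuous function $\iota$ on $\{0\le V<q\}$ by $\iota=j-1+(V-A_{j-1})/(A_j-A_{j-1})$ on the $j$th slab. Let
\[
\Pi(z)=\big(|z|^2,\ \iota(x,q(x)U)\big).
\]
This map is continuous and proper. Each fiber either lies in $\{e=0\}$, or avoids that set and lies in one closed slab. We construct the words \eqref{eq:local} with registers $w_1,\dots,w_5\in[-1/4,1/4]$. A conditioner that is needed only on a compact subset of its domain is extended smoothly from that subset, keeping scales positive.

\emph{Step 1: the formula \eqref{eq:Psi}.}
We first multiply a register by $\tilde q_t^{\pm1}$ with a word of bounded length, using $w_4$ as the spare register for products. For each residue $\nu$ modulo $3$, choose a smooth $\Lambda_\nu$ with $\Lambda_\nu(t,s)=\Lambda(t,n/100)$ whenever $n\equiv\nu$, $|s-n|\le5/4$ and $t\in[0,1]$. Add $100h(x)$ to $w_5$. The sum in \eqref{eq:qtilde} now equals
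\[
\sum_{\nu}\Lambda_\nu(t,w_5)\sum_{n\equiv\nu}\zeta(100h(x)-n).
\]
So one move (E) and four products perform the multiplication, after which we restore $w_5$.

Now suppose that $U$ is held in a register. Each shear in $M_{j,t}$ is a move (D), or a move (E) together with a product. Each $Y_i$ is a move (R). To perform $Q_i$, add $\psi_i(y)$, multiply by $\tilde q_t$, subtract the two products $(1-t)\psi_i(y)q(x)$ and $t\psi_i(y)p(x)$, and divide by $\tilde q_t$. Hence \eqref{eq:Psi}, with $M_{j,t}$ in place of $M_t$, is performed by a parametrized word $\Psi_{j,t}$ of bounded length. It involves only $x$, $y$, $w_4$, $w_5$ and the register holding $U$.

\emph{Step 2: two exchange words.}
Let $\Phi^s$ be a flow on a block $b$ of registers, and suppose that $\vartheta(\Phi^sb)=\vartheta(b)+s$ on an invariant open set. With $s$ a further register, the three operations
\[
b\leftarrow\Phi^sb,\qquad s\leftarrow s-\vartheta(b),\qquad b\leftarrow\Phi^sb
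\]
send $(b,s)$ to $(\Phi^{s-\vartheta(b)}b,\,-\vartheta(b))$. Apply this to $\Phi^se=\exp(-s/2)e$ with $\vartheta=-\log E$, and to $\Phi^sw=\exp(-cs)w+O_c(s)$ with $\vartheta=O_c^{-1}$. We obtain
\[
\Sigma(e,s)=\Big(\sqrt2\exp(-s/2)\frac{e}{|e|},\ \log E\Big),\qquad
\Sigma_c(w,s)=\big(O_c(s),\ -O_c^{-1}(w)\big).
\]
On any given compact subset of $\{e\ne0\}$ or of $\{cw<1\}$, respectively, these maps are performed by at most five moves (R). Here $c$ may be a smooth function of other registers.

\emph{Step 3: fibers that avoid $\{e=0\}$.}
Take a compact neighborhood of the fiber that avoids $\{e=0\}$ and on which $M_t=M_{j,t}$ for all $t$. On this neighborhood and on all its images under $T_t$, the vector $e$ lies in one compact annulus.

Let $\Theta$ be the following word, chosen to be valid on that annulus. Apply $\Sigma$ to $(e,w_1)$, so that $w_1$ holds $\log E$. Apply $\Sigma_{-1}$ to $(w_2,w_1)$ and add $1$ to $w_2$, so that $w_2$ holds $E$. Apply $\Sigma_1$ to $(w_3,w_2)$, so that $w_3$ holds $U$.

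The final contents of $e$, $w_1$ and $w_2$ depend only on the initial values of $e/|e|$, $w_1$, $w_2$ and $w_3$. They do not depend on $|e|$. Therefore $\Theta^{-1}\circ\Psi_{j,t}\circ\Theta$, with $\Psi_{j,t}$ using $w_3$ as its register for $U$, satisfies \eqref{eq:local}.

\emph{Step 4: fibers in $\{e=0\}$.}
On a compact neighborhood of such a fiber, $T_t$ is $e^\flat\leftarrow\sqrt{\lambda_t}\,e^\flat$. Add $1$ to $w_1$, and call its value $\ell$. Let $B$ be the word that divides $w_1$ by $O_E(1)$, divides $e$ by $\sqrt{w_1}$, and then applies $\Sigma_c$ to $(w_2,w_1)$, where $c$ is the current value of $|e|^2/2$.

At that last stage $w_1=\ell/O_E(1)$ and $c=U/\ell$, so $cw_1=E$. Hence $O_c(w_1)=w_1O_E(1)=\ell$, and
\[
B(e,\ell,w_2)=\Big(e^\flat/\sqrt\ell,\ \ -O_{U/\ell}^{-1}(w_2),\ \ \ell\Big).
\]
Replacing $(e^\flat,\ell)$ by $(\sqrt{\lambda_t}\,e^\flat,\lambda_t\ell)$ leaves the first two outputs unchanged and multiplies the third by $\lambda_t$. Both inputs range over a compact subset of $\{\ell>0,\ Uw_2<\ell\}$, and we choose $B$ to be valid there.

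Apply $B$, multiply $w_2$ by $\lambda_t$ as in Step 1, and apply $B^{-1}$. This performs $T_t$ and leaves $\lambda_t\ell$ in $w_1$. Divide $w_1$ by $\lambda_t$ and subtract $1$. The resulting word satisfies \eqref{eq:local}.

In both cases the number of moves is independent of the fiber and of $d$, $q$ and $p$.
\end{proof}

\subsection{Proofs of the main results}

\noindent\textbf{Theorem~\ref{thm:main}} (restated)\textbf{.} \emph{There is an absolute constant $N_0$ such that, for all $d\ge1$, $k\ge32$ and $q,p\in\gP_d$, some smooth ANF with $N_0$ steps pushes $q\otimes\gamma_k$ forward to $p\otimes\gamma_k$.}

\begin{proof}
By Propositions~\ref{prop:global} and~\ref{prop:T}, the map $T_1\times\id$ on $\R^d\times\R^4\times\R^{28}$ is a word whose length is at most an absolute constant. It pushes $q\otimes\gamma_{32}$ forward to $p\otimes\gamma_{32}$. Lemma~\ref{lem:anf} turns it into a smooth ANF. Any further noise coordinates are left untouched.
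\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
(a) Fix the number $N$ of maps and the coordinate that each one updates. There are countably many such choices. Fix $n\ge2Nd$.

If the flow $G$ pushes $q$ to $\gamma_d$, then $\log q=\log\gamma_d(G)+\log|\det DG|$. By the chain rule, the Taylor polynomial of order $n$ of $\log q$ at $0$ is a fixed smooth function of the Taylor coefficients, up to order $n+1$, of the $2N$ conditioners at the successive images of $0$. Those images are themselves determined by the coefficients of order zero. Each conditioner has $d-1$ arguments, so the coefficients lie in an open subset of a Euclidean space of dimension
\[
2N\binom{n+d}{d-1}=\frac{2Nd}{n+1}\binom{n+d}{d}<\binom{n+d}{d}.
\]
The right side is the dimension of the space of polynomials of degree at most $n$. The attainable Taylor polynomials therefore lie in a countable union of compact null sets.

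Let $K$ be one of these sets. The densities whose Taylor polynomial lies in $K$ form a closed subset of $\gP_d$, and we show that it has empty interior. Let $q\in\gP_d$, let $\kappa$ be a test function equal to $1$ near $0$, and let $\omega$ be a test function of integral one that vanishes near $0$. For a polynomial $P$ of degree at most $n$, choose $c$ so that $q\exp(\kappa P)+c\omega$ has integral one. For small $P$ this function lies in $\gP_d$, and it tends to $q$ as $P\to0$. The Taylor polynomial of its logarithm is that of $\log q$ plus $P$, which lies outside $K$ for arbitrarily small $P$.

(b) Let $z$ be the noise after the encoding transform, and let $\mathcal L(x,z)$ be the log density of $(x,z)$. The encoder makes $z$ given $x$ a diagonal Gaussian. Hence
\[
\mathcal L(x,z)=C(x)+\sum_j\big(B_j(x)z_j-A_j(x)z_j^2\big),\qquad A_j>0.
\]
Exactness makes $x$ given $z$ Gaussian as well, so $\mathcal L(\cdot,z)$ is a quadratic polynomial for every $z$. Evaluating at $z=0$ and at the positive and negative coordinate vectors shows that $C$, $B_j$ and $A_j$ are polynomials of degree at most two. Integrating out $z$ and absorbing a constant into $C$ gives the formula.
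\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
Let $G$ be the exact flow of Theorem~\ref{thm:main}. One-hidden-layer $\tanh$ networks approximate any smooth function together with its first derivatives, uniformly on any compact set \citep{hsw}. Choose networks that converge in this sense, on every compact set, to each $\log s$ and each $m$ of $G$.

The depth is fixed, so every layer and every partial composition converges locally uniformly together with its Jacobian. The limiting Jacobians are continuous and invertible. This gives both statements about compact sets. It also gives pointwise convergence of the probability densities $p_{G_n}$ to $q\otimes\gamma_{32}$, and Scheff\'e's lemma yields convergence in total variation.
\end{proof}

\end{document}
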